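# Plug-and-Play Design Nearly Matches the Worst-Case Gain of Full Redesign in Linear Modular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much performance is lost when a change in a network can only be answered by retuning nearby controllers. The networks are assembled from a finite library of linear discrete-time modules, and every wiring of compatible ports is admissible. Each controller measures the state of its own subsystem, and messages travel one hop per sampling period. Suppose that every network has a distributed controller with $\ell_2$ gain at most $\gamma$ from disturbances to a performance output, and with uniformly bounded gain to states and inputs. This controller may be nonlinear and designed with knowledge of the whole network. We prove that, for all large $r$, a single plug-and-play (PnP) rule then stabilizes all networks with gain at most $\gamma\,(1+O(\sqrt{\log r/r}))$. The rule assigns to each subsystem a linear time-invariant controller that depends only on its $r$-hop neighborhood. The bound is independent of the sizes of the network and of the library, and requires neither a stabilizing baseline nor a graph growth condition. The controllers are constructed from finitely many linear matrix inequalities. Two examples show that a loss of order $r^{-2}$ can be unavoidable, and that the result fails if only trees are admissible.

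## 1 Introduction

Microgrids, vehicle formations and other large engineered systems are built from recurring components, and their composition changes during operation. Redesigning every controller after each addition or removal is rarely practical. Plug-and-play (PnP) control therefore confines retuning to the vicinity of the change.

Model-based PnP methods obtain this locality from sufficient conditions, such as small-gain or passivity tests [2,3]. Related linear matrix inequalities (LMIs) guarantee $\mathcal H_\infty$ performance on arbitrary graphs [4]. Saccani, Massai and Ferrari-Trecate [1] recently added a neural performance-boosting layer to a PnP-stable baseline. They showed how to restore its gain certificate by updating only the subsystems affected by an operation. Their update problem asks for feasibility. It leaves open how the resulting performance compares with a redesign of the whole network.

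Available comparisons cover other situations. Designs that use only a subsystem's own model can lose a fixed factor [5,6], and a numerical method for worst-case $\mathcal H_\infty$ design with limited model information is given in [7]. Optimal controllers are approximately local for spatially invariant systems [8]. They are also approximately local for quadratic costs on graphs of subexponential growth [9,10], as one shows by truncating the centralized optimum. Under communication delays, $\mathcal H_\infty$ synthesis for a given network is a constrained model matching problem [11]. Worst-case objectives can also resist localization: max-min linear programs have no local approximation scheme on graphs of bounded degree [12].

In this paper we compare PnP design with full redesign in terms of the gain that each guarantees over *all* networks that a library can form. For linear modules under state feedback, the difference tends to zero as the retuning radius grows, uniformly in the network size.

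*Contributions.* The following results concern finite linear libraries with communication at one hop per step.

(i) We show that if each network separately admits gain $\gamma$, with uniformly bounded state and input gain, then one design of radius $r$ attains $\gamma(1+O(\sqrt{\log r/r}))$ on all of them. The modules may be unstable and the graphs may be expanders.

(ii) We give local LMIs that produce such a design, and prove that they are necessary up to the same error.

(iii) We show that the loss cannot in general be $o(r^{-2})$ for linear time-invariant (LTI) controllers, even if the designer knows the entire network and its history. We also show that no fixed radius can be near-optimal for each network individually.

The proofs adapt several known ideas. The controller combines indefinite least-squares estimation [13] with the robust system-level realization of [14]. The converse uses entropy-based conditioning [15,16], a finite form of the Maharam extension [17], and Gaussian test signals as in team theory [18]. It also approximates orthogonal representations of free groups by finite ones [19], and its matching step is in the spirit of Andô's dilation argument [20]. All steps specific to our setting are proved below.

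Section 2 states the problem and Section 3 contains the main result. Section 4 relates it to the update constraints of [1]. Section 5 gives the two examples, and Section 6 concludes.

### Notation

For a sequence $a$, we set $\|a\|^2=\sum_t\|a_t\|^2$, with inner product $\langle\cdot,\cdot\rangle$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For symmetric $M$, we write $M[z]=z^\top Mz$. The Gram matrix of $V$ is $VV^\top$. Vertical stacking is denoted by $\operatorname{col}$, and $\log$ is the natural logarithm.

## 2 Modular plug-and-play networks and problem formulation

A *library* is a finite set of modules, each with at most $d\ge1$ numbered ports. A symmetric relation specifies which (module, port) pairs are compatible. A *network* consists of finitely many subsystems, each a copy of a module, and of links that join compatible ports. A port carries at most one link and may be left open. The resulting graph must be simple, and is otherwise unrestricted.

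Let $\mathcal N_i$ consist of $i$ and its neighbors. The dynamics are

$$
\begin{aligned}
x^{[i]}_{t+1}&=\sum_{j\in\mathcal N_i}A_{ij}x^{[j]}_t+B_iu^{[i]}_t+e^{[i]}_{t+1},\qquad x_0^{[i]}=e_0^{[i]},\\
y^{[i]}_t&=C_ix^{[i]}_t+D_iu^{[i]}_t .
\end{aligned}\tag{1}
$$

As in [1], the signal $e$ collects the initial state and the disturbances. After padding with idle coordinates, all modules have $x_t^{[i]}\in\mathbb R^n$ and $u_t^{[i]}\in\mathbb R^m$, with $n,m\ge1$. Symbols without subsystem indices denote stacked quantities.

The matrices $B_i,C_i,D_i$ depend on the module of $i$. For $j\ne i$, the matrix $A_{ij}$ depends on the two modules and two ports that form the link, and $\|A_{ij}\|_2\le b$. The matrix $A_{ii}$ may depend on the module of $i$ and on these data for all links at $i$. This covers diffusive couplings.

### 2.1 Distributed controllers and local designs

A *distributed controller* has one dynamical system per subsystem. At time $t$, the one at $i$ reads $x^{[i]}_t$ and the messages sent by its neighbors at time $t-1$. It then produces $u_t^{[i]}$ and new messages. Its maps are Borel measurable and may be nonlinear or time-varying. By induction on $t$,

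$$
x^{[i]}_t,\ u^{[i]}_t\ \text{ are functions of }\ \{e^{[j]}_s:\ s+\operatorname{dist}(i,j)\le t\}.\tag{2}
$$

The controller *achieves* $(\gamma,\kappa)$ on a network if, for some $\beta\geq 0$ and all $e\in\ell_2$,

$$
\|y\|\le\gamma\|e\|+\beta,\qquad \|\operatorname{col}(x,u)\|\le\kappa\|e\|+\beta .
$$

Necessarily $\kappa\ge1$.

Local model information is described by *views*. The $0$-view $\mathsf v_0(i)$ is the module of $i$. The view $\mathsf v_{k+1}(i)$ lists this module and, for each port $p$, either the word "open" or the pair $(q,\mathsf v_k(j))$, where port $q$ of $j$ is the other end of the link. Each view determines the shallower ones, and only finitely many $k$-views occur in networks. The $1$-view of $i$ determines $A_{ii}$, $A_{ij}$ and $A_{ji}$.

**Definition 1 (PnP design).** A *design of radius* $r\ge1$ assigns a finite-dimensional LTI local controller to each $r$-view. In any network, subsystem $i$ runs the controller assigned to $\mathsf v_r(i)$.

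A PnP operation adds or removes subsystems or links. Its *affected set* consists of the new subsystems and of the surviving ones that gain or lose a link. A subsystem at distance at least $r$ from this set keeps its $r$-view, and hence its controller. The case $r=1$ meets the update constraint of [1, Definition 1].

### 2.2 Full redesign and the PnP design problem

Our benchmark is a designer who starts afresh for each network.

**Assumption 1 (Full redesign).** There are $\gamma>0$ and $\kappa<\infty$ such that every network has a distributed controller achieving $(\gamma,\kappa)$.

It suffices to check connected networks. The controllers of different networks may be unrelated, and their order is unrestricted. If $y$ penalizes all states and inputs, the bound $\kappa$ follows from the bound $\gamma$.

The problem is to find *one* design of bounded radius whose gain is close to $\gamma$ on every network.

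## 3 Near-optimal plug-and-play design

### 3.1 Local certificates and controller construction

Fix a radius $r\geq1$, a horizon $L\ge2$, and numbers $g,\theta>0$. Define the regularized output $\tilde y^{[i]}=\tilde C_ix^{[i]}+\tilde D_iu^{[i]}$ by

$$
[\tilde C_i\ \ \tilde D_i]=\big([C_i\ \ D_i]^\top[C_i\ \ D_i]+\theta^2I\big)^{1/2}.
$$

Then $\|\tilde y\|^2=\|y\|^2+\theta^2\|\operatorname{col}(x,u)\|^2$.

The certificates are stated on local trajectories of the adjoint system. Let $\tau=(\eta,\lambda,\nu^1,\dots,\nu^d)$ collect sequences indexed by $0\le t<L$, with $\eta_t\in\mathbb R^{n+m}$ and $\lambda_t,\nu_t^p\in\mathbb R^n$. Here $\lambda$ is the local costate and $\nu^p$ is a copy of the costate across port $p$. Values at $t=L$ are zero by convention. Thus $\tau\in\mathbb R^h$, where

$$h=L\big(m+(d+2)n\big).$$

Let $\mathsf v$ be the $r$-view of a subsystem $i$, and let $j_p$ be its neighbor across port $p$. Define $\mathcal T_{\mathsf v}$ as the space of all $\tau$ such that $\nu^p=0$ for ports without a link and

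$$
\lambda_t=\tilde C_i^\top\eta_t+A_{ii}^\top\lambda_{t+1}+\sum_pA_{j_pi}^\top\nu^p_{t+1},\qquad 0\le t<L.\tag{3}
$$

Sums over $p$ run over linked ports. For $0\le s\le L$, put

$$
a_t(\tau)=\tilde D_i^\top\eta_t+B_i^\top\lambda_{t+1},\qquad
\mathcal T_{\mathsf v}(s)=\{\tau\in\mathcal T_{\mathsf v}: a_t(\tau)=0\text{ for }s\le t<L\}.
$$

Let $\Psi_p\tau=\operatorname{col}(\lambda,\nu^p)\in\mathbb R^{2nL}$, and let $J$ exchange the two halves of this vector.

A link from port $p$ of $i$ to port $q$ of $j$ has the *depth-$k$ class* $\varepsilon=(\mathsf v_k(i),p,q,\mathsf v_k(j))$. The reverse class is $\bar\varepsilon=(\mathsf v_k(j),q,p,\mathsf v_k(i))$. An $r$-view $\mathsf v$ determines the depth-$(r-1)$ class $\varepsilon(\mathsf v,p)$ of each of its links.

For each occurring class of depth $r-1$, introduce symmetric matrices $X_\varepsilon(s)$, $0\le s\le L$, and $Y_\varepsilon(s)$, $0\le s\le L+1$. The certificate consists of the following conditions, for all occurring classes and $r$-views:

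$$
Y_\varepsilon(s)+JY_{\bar\varepsilon}(s)J=0,\tag{4a}
$$

$$
X_\varepsilon(s)\prec Y_\varepsilon(s),\qquad X_\varepsilon(s)\prec Y_\varepsilon(s+1),\tag{4b}
$$

$$
M_{\mathsf v}(s)[\tau]:=g^2\|\eta\|^2-\sum_{t\ge s}\|\lambda_t\|^2+\sum_pX_{\varepsilon(\mathsf v,p)}(s)[\Psi_p\tau]>0
\quad\text{on }\mathcal T_{\mathsf v}(s)\setminus\{0\}.\tag{4c}
$$

Condition (4a) makes the supplies at the two ends of a link cancel. The interlacing in (4b) accounts for the communication delay.

**Proposition 1.** *Suppose that (4) is feasible and that $\chi:=\pi(1+g/\theta)/L<1$. Then there is a design of radius $r$ for which every closed-loop network is internally stable and, from zero controller state,*

$$\|\tilde y\|\le\frac{g}{1-\chi}\,\|e\|.$$

*Local controller states and messages have dimension at most $L(h+n)$.*

Appendix A constructs the controller explicitly from a solution of (4).

### 3.2 Necessity of the certificates

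The central step is a converse to Proposition 1. Define

$$
\gamma_\theta=\sqrt{\gamma^2+\theta^2\kappa^2},\qquad
\delta=bd\sqrt{\frac{2(d+3)\log\big(h(L+1)\big)}{r}} .\tag{5}
$$

**Proposition 2.** *Under Assumption 1, the LMIs (4) are feasible whenever*

$$\frac{\gamma_\theta}{g}+\kappa\delta<1 .$$

The proof is in Appendix B. Infeasibility yields covariances of adjoint trajectories that agree across links only after averaging over each link class. An entropy argument finds a depth at which one more hop of model information changes these covariances very little. At that depth they nearly agree across *any* pair of ports with reverse classes. We can therefore wire copies of the subsystems into a new finite network, and construct a Gaussian disturbance on it that no distributed controller rejects well. This is where the admissibility of every compatible wiring is used.

### 3.3 Comparison with full redesign

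**Theorem 1.** *Consider a finite library with dynamics (1), in which every compatible wiring is admissible, and let Assumption 1 hold. Suppose that*

$$
\Delta_r:=\kappa\,(1+bd^{3/2})\sqrt{\frac{\log\big(2rd(n+m)\big)}{r}}\le\frac1{20}.
$$

*Then there is a design of radius $r$ that internally stabilizes every network and achieves*

$$\big((1+10\Delta_r)\,\gamma,\ \ 2\kappa r^{1/4}\big)$$

*on each of them. Local controller states and messages have dimension $O(r^2(m+dn))$.*

Appendix C derives this from the two propositions.

Let $\gamma_\star$ be the infimum of all $\gamma$ for which Assumption 1 holds with some $\kappa$. Let $\gamma_r$ be the same infimum when the controllers must come from one design of radius $r$.

**Corollary 1.** *The sequence $\gamma_r$ is nonincreasing and converges to $\gamma_\star$. In particular, $\gamma_\star<\infty$ if and only if $\gamma_r<\infty$ for some $r$.*

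*Proof.* The definitions give $\gamma_r\ge\gamma_{r+1}\ge\gamma_\star$. Theorem 1 gives $\lim_r\gamma_r\le\gamma$ for every pair $(\gamma,\kappa)$ satisfying Assumption 1. ∎

Thus neither global model knowledge nor nonlinear control laws improve on the limit of local LTI designs. The LMIs are solved once, offline, and do not grow with the network. Their number can, however, be doubly exponential in $r$, and we make no claim of computational efficiency.

## 4 PnP operation without remote retuning

Theorem 1 allows retuning up to $r-1$ hops from the affected set, whereas [1] allows it only within that set. The stricter constraint can be met by nonlinear controllers that schedule themselves.

**Corollary 2.** *Under the hypotheses of Theorem 1, there are local controllers that depend only on their own $1$-view and have the following property. From $r-1$ steps after a PnP operation until the next one, the closed loop coincides with that of Theorem 1, started from the state it has then reached. The controller memory is independent of the network size.*

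*Proof.* Each controller stores candidates for $\mathsf v_1(i),\dots,\mathsf v_r(i)$ and sends them to its neighbors. It knows $\mathsf v_1(i)$. At each step it recomputes its candidate for $\mathsf v_{k+1}(i)$ from the received candidates for $\mathsf v_k(j)$. It applies the matrices that Theorem 1 assigns to its candidate $r$-view, or zero matrices if that view occurs in no network. By induction, all candidate $k$-views are correct $k-1$ steps after the operation. ∎

Model information still travels $r$ hops, but no controller outside the affected set is modified.

The design of Theorem 1 can also serve as the PnP-stable baseline that [1] assumes. Indeed, an additional boosting input enters (1) as part of $e$. Its gain to the state is therefore bounded independently of the configuration.

## 5 Examples

The first example shows that the loss cannot decay exponentially in $r$. It applies to more than the designs of Definition 1. An *LTI strategy of radius $r$* selects LTI local controllers using the whole network and the whole history of operations. Its only restriction is that subsystems at distance at least $r$ from the affected set keep their controllers.

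**Proposition 3.** *There is a library of four modules with $d=2$ that satisfies Assumption 1 with $\gamma^2=7$ and has the following property. For every $r\ge1$ and every LTI strategy of radius $r$, some sequence of operations leads to a squared gain from $e$ to $y$ of at least*

$$7+\frac1{(r+1)(r+2)} .$$

For $r=1$, this gives a fixed loss for all LTI controllers under the update constraint of [1]. The nonlinear controllers of Corollary 2 obey the same constraint and, after their reconfiguration time, come arbitrarily close to the benchmark.

The second example shows that the benchmark must range over all wirings. It is a dynamic counterpart of the obstruction for max-min linear programs in [12].

**Proposition 4.** *For every even $d\ge6$, there is a library of two modules with the following properties. For some $\kappa$, every tree network has a controller achieving $(\sqrt{2(d+1)},\kappa)$. For every $r$, each design of radius $r$ has, on some tree, a gain from $e$ to $y$ of at least*

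$$\sqrt{\frac{d+4}{8}}\ \sqrt{2(d+1)} .$$

Both propositions are proved in Appendix D.

## 6 Conclusions

For finite linear libraries under state feedback and one-hop communication delays, local design approaches the gain that full redesign can guarantee over all compatible wirings. The required radius is independent of the network size, and local LMIs deliver the controllers. For a fixed bound $\kappa$, the worst-case loss lies between orders $r^{-2}$ and $\sqrt{\log r/r}$. The exact exponent remains open. So do extensions to output feedback and to the nonlinear plants and nonconvex expected costs of [1].

## Appendix A. Proof of Proposition 1

For arbitrary network sequences $\eta,\lambda$ on $0\le t<L$, with $\lambda_L=0$, define

$$
a_t=\tilde D^\top\eta_t+B^\top\lambda_{t+1},\qquad f_t=\tilde C^\top\eta_t+A^\top\lambda_{t+1}-\lambda_t .
$$

Summation by parts in (1) gives, on this horizon,

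$$
\langle\eta,\tilde y\rangle=\langle\lambda,e\rangle+\langle a,u\rangle+\langle f,x\rangle .\tag{A.1}
$$

**Step 1: a backward estimator.** Fix a network and $\eta$, and let $\lambda$ solve $f=0$. This defines local vectors $\tau_i\in\mathcal T_{\mathsf v_r(i)}$ with $\Psi_q\tau_j=J\Psi_p\tau_i$ across every link. We index the objects in (4) by subsystems and ports, and set

$$
Q_{ip}(s)=Y_{ip}(s+1)-X_{ip}(s)\succ0,\qquad P_{ip}(s)=Y_{ip}(s)-X_{ip}(s)\succ0 .
$$

By (4a),

$$Q_{ip}(s)+JQ_{jq}(s)J=P_{ip}(s)+JP_{jq}(s)J.\tag{A.2}$$

We construct estimates $\hat\tau_i(s)\in\tau_i+\mathcal T_i(s)$, starting with $\hat\tau_i(L)=0$. Given the estimates at stage $s\ge1$, let $\hat\psi_{ip}$ minimize

$$
Q_{ip}(s)[\psi-\Psi_p\hat\tau_i(s)]+Q_{jq}(s)[J\psi-\Psi_q\hat\tau_j(s)]\tag{A.3}
$$

over $\psi$. By uniqueness, $\hat\psi_{jq}=J\hat\psi_{ip}$. Next, let $\hat\tau_i(s-1)$ minimize

$$
M_i(s)[\tau-\hat\tau_i(s)]+\sum_pP_{ip}(s)[\Psi_p\tau-\hat\psi_{ip}]\tag{A.4}
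$$

over all $\tau\in\hat\tau_i(s)+\mathcal T_i(s)$ with $a_{s-1}(\tau)=a^{[i]}_{s-1}$. This affine set equals $\tau_i+\mathcal T_i(s-1)$. On it, (A.4) is nonnegative and strictly convex by (4c).

Write $\tilde\tau_i(s)=\tau_i-\hat\tau_i(s)$ and define

$$
\mathcal W(s)=\sum_i\Big(M_i(s)[\tilde\tau_i(s)]+\sum_pQ_{ip}(s)[\Psi_p\tilde\tau_i(s)]\Big)\ge0 .
$$

By (4a), $\mathcal W(L)=g^2\|\eta\|^2$.

A nonnegative quadratic function on an affine set is at least its quadratic part evaluated at the displacement from a minimizer. Apply this to (A.3) at $\psi=\Psi_p\tau_i$ and use (A.2). It shows that the $Q$-terms of $\mathcal W(s)$ add up to at least $\sum_{i,p}P_{ip}(s)[\Psi_p\tau_i-\hat\psi_{ip}]$. Now apply it to (A.4) at $\tau=\tau_i$. The quadratic part of (A.4) is

$$
M_i(s)[\tau]+\sum_pP_{ip}(s)[\Psi_p\tau]
=M_i(s-1)[\tau]+\sum_pQ_{ip}(s-1)[\Psi_p\tau]+\|\lambda_{s-1}\|^2 .
$$

Let $\hat\lambda_s=E_s\hat\tau(s)$, where $E_s$ selects the $\lambda_s$ component at each subsystem. We have shown that

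$$\mathcal W(s)\ge\mathcal W(s-1)+\|\lambda_{s-1}-\hat\lambda_{s-1}\|^2 .$$

Summing over $s$ gives

$$\|\lambda-\hat\lambda\|\le g\|\eta\|.\tag{A.5}$$

**Step 2: transposition.** Each minimizer is linear on the subspace of data for which its problem is feasible. Extend these maps linearly, once for each view. Then

$$\hat\tau(s-1)=F_s\hat\tau(s)+G_{s-1}a_{s-1}.$$

Here $G_s$ is block diagonal, $(F_s)_{ij}=0$ unless $j\in\mathcal N_i$, and block row $i$ of both matrices depends only on $\mathsf v_r(i)$. Define

$$
\zeta_0=E_0^\top e_0,\qquad \zeta_s=F_s^\top\zeta_{s-1}+E_s^\top e_s,\qquad u_s=-G_s^\top\zeta_s .\tag{A.6}
$$

Subsystem $i$ implements this by sending $(F_s)_{ij}^\top\zeta^{[i]}_{s-1}$ to $j$ at time $s-1$. Summation by parts gives $\langle a,u\rangle=-\langle\hat\lambda,e\rangle$. By (A.1) and (A.5),

$$\langle\eta,\tilde y\rangle=\langle\lambda-\hat\lambda,e\rangle\le g\|\eta\|\|e\|\quad\text{for all }\eta .$$

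Hence (1) and (A.6) satisfy $\|\tilde y\|\le g\|e\|$ and $\|x\|\le(g/\theta)\|e\|$ on the horizon $L$.

**Step 3: a time-invariant feedback.** Put $\varphi_k=\sqrt{2/L}\,\sin(\pi(k+1)/L)$. Then

$$
\varphi_{-1}=\varphi_{L-1}=0,\qquad\sum_{k=0}^{L-1}\varphi_k^2=1,\qquad
\sum_{k=0}^{L-1}(\varphi_k-\varphi_{k-1})^2=4\sin^2\frac{\pi}{2L}\le\frac{\pi^2}{L^2}.
$$

Let $\hat e$ be an internal signal that vanishes at negative times. For each integer $\sigma$, the controller simulates (1) and (A.6) on the window $\sigma\le t<\sigma+L$, with disturbance $\varphi_{t-\sigma}\hat e_t$. Call the result $(x^\sigma,u^\sigma)$. With sums over the windows containing $t$, set

$$
\hat e_t=x_t-\sum_\sigma\varphi_{t-\sigma}\big(x^\sigma_t-\varphi_{t-\sigma}\hat e_t\big),\qquad
u_t=\sum_\sigma\varphi_{t-\sigma}u^\sigma_t .
$$

The bracket equals $Ax^\sigma_{t-1}+Bu^\sigma_{t-1}$, or zero if $t=\sigma$. It is therefore computable from the previous step's local data and messages. Indexing the $L$ running simulations by their age gives an LTI design of radius $r$ with the stated dimensions.

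By construction, $x_t=\sum_\sigma\varphi_{t-\sigma}x_t^\sigma$. Substitution into (1), using $\varphi_{L-1}=0$, gives $e=\hat e+\Xi\hat e$, where

$$
(\Xi\hat e)_t=\sum_\sigma(\varphi_{t-\sigma}-\varphi_{t-\sigma-1})\big(x^\sigma_t-\varphi_{t-\sigma}\hat e_t\big).
$$

The energies of the windowed disturbances add up to $\|\hat e\|^2$. Cauchy–Schwarz and Step 2 thus give

$$\|\Xi\hat e\|\le\chi\|\hat e\|,\qquad\|\tilde y\|\le g\|\hat e\|.$$

Since $\Xi$ is strictly causal and $\chi<1$, we obtain $\|\hat e\|\le\|e\|/(1-\chi)$. This proves the gain bound.

Each simulation is discarded after $L$ steps, so a nonzero controller state adds only a finitely supported term to the identity $e=\hat e+\Xi\hat e$. After $L$ steps, the controller state is a linear function of the last $L$ values of $\hat e$. All free responses are therefore square summable, which proves internal stability. ∎

## Appendix B. Proof of Proposition 2

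We use the following finite version of a fact from [19].

**Lemma B.1.** *Let each oriented link $l$ of a finite multigraph, with loops allowed, carry an orthogonal matrix $U_l$ of a common size. There is a sequence of finite simple covers, whose vertices carry centered jointly Gaussian vectors $\xi_i$, such that*

$$\mathbb E\,\xi_i\xi_i^\top\to I,\qquad \mathbb E\|\xi_j-U_l\xi_i\|^2\to0 .$$

*The convergence is uniform over vertices $i$ and lifts $(i,j)$ of links $l$. Within each cover, all fibers have the same size.*

*Proof.* Choose points $z_1,\dots,z_N$ whose empirical laws converge to the standard Gaussian in the quadratic Wasserstein distance. The points $U_lz_k$ have the same property. An optimal coupling of two uniform $N$-point measures can be taken to be a permutation. Hence there are permutations $\varsigma_l$ with

$$N^{-1}\sum_k\|z_{\varsigma_l(k)}-U_lz_k\|^2\to0 .$$

Take vertices $(i,\varsigma,o)$, where $\varsigma$ is a permutation of $\{1,\dots,N\}$ and $o\in(\mathbb Z/3)^{\text{links}}$. For a link $l$ from $i$ to $j$, join $(i,\varsigma,o)$ to $(j,\varsigma_l\varsigma,o+1_l)$. The last coordinate excludes loops and parallel links. Set $\xi_{(i,\varsigma,o)}=N^{-1/2}\sum_kz_{\varsigma(k)}\vartheta_k$, with independent standard normal scalars $\vartheta_k$. Both limits follow. ∎

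Suppose now that (4) is infeasible. We show that $1\le\gamma_\theta/g+\kappa\delta$.

**Step 1: dual variables.** Separate the affine set of values of (4b)–(4c), subject to (4a), from the positive definite cone. This gives positive semidefinite multipliers, not all zero, whose Lagrangian is constant and nonpositive. Call them $Z^-_\varepsilon(s)$ and $Z^+_\varepsilon(s)$ for the two inequalities in (4b), and $\Sigma_{\mathsf v}(s)$ for (4c). The range of $\Sigma_{\mathsf v}(s)$ lies in $\mathcal T_{\mathsf v}(s)$.

Identify a shallower view or a link class with the set of $r$-views consistent with it. For a link class $\varepsilon$ at port $p$, put $\Sigma_\varepsilon=\sum_{\mathsf v\in\varepsilon}\Sigma_{\mathsf v}$. Constancy of the Lagrangian in $X$ and $Y$ means

$$
\Psi_p\Sigma_\varepsilon(s)\Psi_p^\top=Z^-_\varepsilon(s)+Z^+_\varepsilon(s),\qquad 0\le s\le L,\tag{B.1}
$$

$$
Z^-_\varepsilon(s)+Z^+_\varepsilon(s-1)=J\big(Z^-_{\bar\varepsilon}(s)+Z^+_{\bar\varepsilon}(s-1)\big)J,\qquad0\le s\le L+1.\tag{B.2}
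$$

Terms with indices outside $0,\dots,L$ are zero. Summing over refinements shows that (B.1)–(B.2) hold for classes of every depth $k\le r-1$.

Write $\operatorname{tr}_\eta$ and $\operatorname{tr}_{\lambda_t}$ for traces of the corresponding diagonal blocks. Nonpositivity of the Lagrangian means

$$
g^2\sum_{\mathsf v,s}\operatorname{tr}_\eta\Sigma_{\mathsf v}(s)\le\sum_{\mathsf v,s}\sum_{t\ge s}\operatorname{tr}_{\lambda_t}\Sigma_{\mathsf v}(s).\tag{B.3}
$$

The right side is positive. To see this, suppose it is zero, so that all $\eta$-blocks vanish. Summing (B.1)–(B.2) over $s$ shows that all $\nu_t^p$-blocks vanish whenever all $\lambda_t$-blocks do. Backward induction in (3) then gives $\Sigma=0$, and (B.1) gives $Z^\pm=0$, a contradiction. We normalize the right side of (B.3) to one.

**Step 2: matching across link classes.** Let $\Theta_s$ be the diagonal matrix that multiplies $\eta$ by $g$, erases $\eta_t,\lambda_t$ for $t<s$, and erases every $\nu^p_t$ for $t\le s$. For any set $c$ of $r$-views, define

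$$
S_c=\sum_{\mathsf v\in c}\operatorname{blkdiag}_{s=0}^L\big(\Theta_s\Sigma_{\mathsf v}(s)\Theta_s\big).
$$

Let $\mathcal H=\bigoplus_{s=0}^L\mathcal H_s$ with $\mathcal H_s=\mathbb R^{2h}$. We call $\mathcal H_s$ *level* $s$, and let $\Pi_t$ project onto levels $0,\dots,t$. For $\rho=\operatorname{blkdiag}_s\rho(s)\succeq0$, put

$$
W(\rho)=\big[\rho(0)^{1/2}\ \ 0\ \ \rho(1)^{1/2}\ \ 0\ \cdots\ \rho(L)^{1/2}\ \ 0\big]:\mathcal H\to\mathbb R^h .
$$

Let $\Lambda_t(\rho)$ and $N^p_t(\rho)$ be its row blocks for $\lambda_t$ and $\nu^p_t$.

We claim that, for each class $\varepsilon$ from port $p$ to port $q$, there is an orthogonal $U_\varepsilon$, block tridiagonal with respect to the levels, such that

$$
N^p_{t+1}(S_\varepsilon)=\Lambda_{t+1}(S_{\bar\varepsilon})U_\varepsilon\Pi_t,\qquad
N^q_{t+1}(S_{\bar\varepsilon})=\Lambda_{t+1}(S_\varepsilon)U_\varepsilon^\top\Pi_t .\tag{B.4}
$$

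Recall that matrices of equal size and equal Gram matrix differ by a right orthogonal factor. Split $\mathcal H_s=\mathcal H_s^-\oplus\mathcal H_s^+$ into halves of dimension $h\ge2nL$. Choose $V_\varepsilon:\mathcal H\to\mathbb R^{2nL}$ whose block on $\mathcal H_s^\pm$ has Gram matrix $Z^\pm_\varepsilon(s)$.

By (B.2), $V_\varepsilon$ and $JV_{\bar\varepsilon}$ have equal Gram matrices on each space $\mathcal H^+_{s-1}\oplus\mathcal H_s^-$. Thus $V_\varepsilon=JV_{\bar\varepsilon}U$ for an orthogonal $U$ preserving these spaces. Such a $U$ is block tridiagonal. In particular, the $\nu_{t+1}$-rows of $V_\varepsilon$ equal the $\lambda_{t+1}$-rows of $V_{\bar\varepsilon}$ times $U$.

Now erase entries at each level $s$ as $\Theta_s$ does. This multiplies the $\nu_{t+1}$-rows on the right by $\Pi_t$, and the $\lambda_{t+1}$-rows by $\Pi_{t+1}$. Since $U\Pi_t=\Pi_{t+1}U\Pi_t$, the erased matrices satisfy the first relation in (B.4). The second follows in the same way with $U^\top$.

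By (B.1), the erased $V_\varepsilon$ and $\Psi_pW(S_\varepsilon)$ have equal Gram matrices at each level. They therefore differ by a block-diagonal orthogonal factor, and likewise for $\bar\varepsilon$. Absorbing these factors into $U$ proves the claim.

Across all views, the $\lambda$-blocks of the $S_{\mathsf v}$ have total trace one. Their $\eta$-blocks have total trace at most one, by (B.3). Their $\nu$-blocks have total trace at most $d$, by taking squared Frobenius norms in (B.4) and summing over the classes of one depth. Hence

$$\sum_{\mathsf v}\operatorname{tr}S_{\mathsf v}\le d+2 .$$

**Step 3: choice of a depth.** Choose positive rationals $\mu_{\mathsf v}\ge\operatorname{tr}S_{\mathsf v}$ with sum at most $d+3$. Put $\mu_c=\sum_{\mathsf v\in c}\mu_{\mathsf v}$ and $\rho_c=S_c/\mu_c$. Each $\rho_c$ has size $h(L+1)\ge3$ and trace at most one. Every partition $\mathcal P$ of the $r$-views thus satisfies

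$$
0\le H(\mathcal P):=-\sum_{c\in\mathcal P}\mu_c\operatorname{tr}(\rho_c\log\rho_c)\le H_0:=(d+3)\log\big(h(L+1)\big).
$$

Let $\mathcal P'$ refine $\mathcal P$, and let $c\in\mathcal P$ denote the cell containing $c'\in\mathcal P'$. Then

$$
H(\mathcal P)-H(\mathcal P')=\sum_{c'}\mu_{c'}\operatorname{tr}\rho_{c'}(\log\rho_{c'}-\log\rho_c)
\ge\sum_{c'}\mu_{c'}\|\rho_{c'}^{1/2}-\rho_c^{1/2}\|_F^2 .\tag{B.5}
$$

The logarithms are taken on the supports, which are nested. For the inequality, expand in eigenbases of the two matrices and use $x\log(x/y)\ge2x-2\sqrt{xy}$. Then use $\sum_{c'}\mu_{c'}\operatorname{tr}\rho_{c'}=\sum_{c'}\mu_{c'}\operatorname{tr}\rho_c$.

Let $\mathcal P_k$ be the partition by $k$-views. For some $k\in\{0,\dots,r-1\}$,

$$H(\mathcal P_k)-H(\mathcal P_{k+1})\le H_0/r .$$

For each $p$, consider the partition by the $k$-view together with the depth-$k$ class at port $p$, if that port is linked. It lies between $\mathcal P_k$ and $\mathcal P_{k+1}$. From now on, $c$ denotes a $(k+1)$-view and $\varepsilon(c,p)$ its depth-$k$ class at port $p$. Applying (B.5) for each port gives

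$$
\sum_c\sum_p\mu_c\,\|W(\rho_c)-W(\rho_{\varepsilon(c,p)})\|_F^2\le\frac{dH_0}{r}.\tag{B.6}
$$

**Step 4: assembly of a network.** The masses $\mu_\varepsilon$ and $\mu_{\bar\varepsilon}$ need not agree. We compensate by using each view at many amplitudes.

Fix $\alpha>0$. Choose a finite set $\Omega$ of positive rationals such that, for all but a fraction $\alpha$ of its elements $\omega$, every product $\omega\mu_{\bar\varepsilon}/\mu_\varepsilon$ lies in $\Omega$. For example, take the products of powers of the primes occurring in these ratios, with exponents in a large box.

For each $c$ and $\omega\in\Omega$, create $N_0\mu_c/\omega$ copies of the module of $c$, labeled $(c,\omega)$. Choose $N_0$ so that all these numbers are even integers. There are $N_0\mu_\varepsilon/\omega$ ports of class $\varepsilon$ with label $\omega$. When $\omega'=\omega\mu_{\bar\varepsilon}/\mu_\varepsilon$ lies in $\Omega$, there are equally many ports of class $\bar\varepsilon$ with label $\omega'$, and we pair the two sets. If $\varepsilon=\bar\varepsilon$, we pair the set within itself. All other ports remain open.

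Every link joins compatible ports. Call a subsystem *complete* if all links prescribed by $c$ were made. Its actual $1$-view then agrees with $c$.

Orient each link, attach to it the matrix $U_\varepsilon$ of its initial port, and apply Lemma B.1. Each cover is an admissible network. If its fibers have size $K$, give a subsystem labeled $(c,\omega)$ the weight

$$w_i=\frac{\omega}{N_0|\Omega|K}.$$

These weights have three properties:

- Subsystems labeled $c$ have total weight $\mu_c$.
- Incomplete subsystems have total weight at most $(d+3)\alpha$.
- Across a link of class $\varepsilon$ from $i$ to $j$, we have $w_i/\mu_\varepsilon=w_j/\mu_{\bar\varepsilon}$.

By the last property, (B.4) becomes

$$
\sqrt{w_i}\,N^p_{t+1}(\rho_\varepsilon)=\sqrt{w_j}\,\Lambda_{t+1}(\rho_{\bar\varepsilon})\,U_{ij}\Pi_t .\tag{B.7}
$$

This holds in both directions, with $U_{ij}$ the attached matrix or its transpose.

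**Step 5: a test disturbance.** Fix $\sigma>0$. Below, $o(1)$ refers to the sequence of covers, with $\Omega$ and $\sigma$ fixed. Let $c_i$ be the view in the label of $i$. On $0\le t<L$, define

$$
(g\eta^{[i]},\lambda^{[i]},\nu^{[i]})=\sqrt{w_i}\,W(\rho_{c_i})\,\xi_i,\qquad
e^{[i]}=\lambda^{[i]}+\sigma\sqrt{w_i}\,\xi_i',
$$

where the $\xi'_i$ are further independent standard Gaussian vectors. Set $e_t=0$ for $t\ge L$. By (B.3) and our normalization,

$$
\mathbb E\langle\lambda,e\rangle=1+o(1),\qquad
\mathbb E\|\eta\|^2\le g^{-2}+o(1),\qquad
\mathbb E\|e\|^2=1+O(\sigma^2)+o(1).\tag{B.8}
$$

Apply the controller that Assumption 1 provides for this network. Multiplying $e$ by a large constant and dividing the response by it preserves (1) and (2), and makes the bias arbitrarily small. We may therefore take $\beta=o(1)$.

Let $\mathcal F_{it}$ be generated by the variables in (2). We claim that, uniformly in $i$ and $t<L$,

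$$
\mathbb E\big[(I-\Pi_t)\xi_i\mid\mathcal F_{it}\big]\to0\quad\text{in mean square}.\tag{B.9}
$$

Indeed, $\lambda^{[j]}_s$ is a linear function of $\Pi_s\xi_j$. Along a shortest path from $i$ to $j$, we have $\xi_j=U\xi_i+o(1)$ in mean square, where $U$ has block bandwidth at most $\operatorname{dist}(i,j)$. If $s+\operatorname{dist}(i,j)\le t$, then $\Pi_sU=\Pi_sU\Pi_t$.

Hence the vector of variables $e^{[j]}_s/\sqrt{w_j}$ that generates $\mathcal F_{it}$ has cross-covariance $o(1)$ with $(I-\Pi_t)\xi_i$. Its dimension is bounded and its covariance is at least $\sigma^2I$. The Gaussian conditioning formula gives (B.9).

By (2), (B.9) and Cauchy–Schwarz, any term of $a_t^{[i]}$ or $f_t^{[i]}$ of the form

$$\sqrt{w_i}\,\Gamma_{it}(I-\Pi_t)\xi_i,\qquad\Gamma_{it}\text{ uniformly bounded},\tag{B.10}$$

contributes only $o(1)$ in total to $\mathbb E\langle a,u\rangle$ or $\mathbb E\langle f,x\rangle$. Here we use that the total weight and the second moments of $x$ and $u$ are bounded.

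The level-$s$ columns of $W(\rho_c)$ lie in $\Theta_s\mathcal T_c(s)$, because $\mathcal T_{\mathsf v}(s)$ depends only on the $1$-view. For $t\ge s$, neither (3) nor the condition $a_t=0$ involves an erased entry. Consequently $a^{[i]}_t$ has the form (B.10), and $\mathbb E\langle a,u\rangle=o(1)$.

Next, write

$$
f^{[i]}_t=\Big(\tilde C_i^\top\eta_t^{[i]}+A_{ii}^\top\lambda^{[i]}_{t+1}+\sum_pA_{j_pi}^\top\nu^{[i],p}_{t+1}-\lambda^{[i]}_t\Big)
+\sum_pA_{j_pi}^\top\big(\lambda^{[j_p]}_{t+1}-\nu^{[i],p}_{t+1}\big).
$$

For a complete subsystem, the first bracket has the form (B.10), by (3). Over the incomplete subsystems, it has total mean square $O(\alpha)$, with a constant independent of $\Omega$.

In the second sum, put $j=j_p$ and replace $\xi_j$ by $U_{ij}\xi_i$. The total error is $o(1)$ in mean square. Up to a term (B.10), the difference $\lambda^{[j]}_{t+1}-\nu_{t+1}^{[i],p}$ then equals $R_{ipt}\xi_i$, where

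$$
\begin{aligned}
R_{ipt}&=\sqrt{w_j}\,\Lambda_{t+1}(\rho_{c_j})U_{ij}\Pi_t-\sqrt{w_i}\,N^p_{t+1}(\rho_{c_i})\\
&=\sqrt{w_j}\big(\Lambda_{t+1}(\rho_{c_j})-\Lambda_{t+1}(\rho_{\bar\varepsilon})\big)U_{ij}\Pi_t
-\sqrt{w_i}\big(N^p_{t+1}(\rho_{c_i})-N^p_{t+1}(\rho_\varepsilon)\big).
\end{aligned}
$$

The second line uses (B.7). The blocks $\Lambda_t$ and $N_t^p$ occupy disjoint rows of $W$, so (B.6) gives $\sum_{i,p,t}\|R_{ipt}\|_F^2\le2dH_0/r$. Therefore

$$
\sum_{i,t}\Big\|\sum_pA_{j_pi}^\top R_{ipt}\Big\|_F^2\le\frac{2d^2b^2H_0}{r}=\delta^2 .
$$

It follows that

$$|\mathbb E\langle f,x\rangle|\le\big(\delta+O(\sqrt\alpha)\big)\big(\mathbb E\|x\|^2\big)^{1/2}+o(1).$$

The controller has gain at most $\gamma_\theta$ to $\tilde y$ and at most $\kappa$ to $x$. Taking expectations in (A.1) and using (B.8) gives

$$
1\le\Big(\frac{\gamma_\theta}{g}+\kappa\delta+O(\sqrt\alpha)\Big)\sqrt{1+O(\sigma^2)}+o(1).
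$$

Pass to the limit along the covers, then let $\sigma\to0$ and $\alpha\to0$. This yields $1\le\gamma_\theta/g+\kappa\delta$, as required. ∎

## Appendix C. Proof of Theorem 1

Write $\Delta=\Delta_r$. Since $r^{-1/2}\le\kappa r^{-1/2}<\Delta\le1/20$, we have $r>400$. Choose

$$
L=r,\qquad\theta=\frac{\gamma}{\kappa r^{1/4}},\qquad g=\gamma\,\frac{1+\Delta/2}{1-4\Delta}\le1.3\gamma .
$$

Then $h(L+1)\le(2rd(n+m))^2$ and $d+3\le4d$, so (5) gives $\kappa\delta\le4\Delta$. Moreover,

$$\gamma_\theta=\gamma\sqrt{1+r^{-1/2}}<\gamma(1+\Delta/2).$$

By Proposition 2, the LMIs (4) are feasible.

In Proposition 1, we have $\chi\le2.3\pi\kappa r^{-3/4}\le2\Delta$. The resulting gain to $\tilde y$ is at most

$$
\gamma\,\frac{1+\Delta/2}{(1-4\Delta)(1-2\Delta)}\le(1+10\Delta)\gamma .
$$

This bounds the gain to $y$. Dividing by $\theta$ bounds the gain to $\operatorname{col}(x,u)$ by $2\kappa r^{1/4}$. Finally, $L(h+n)=O(r^2(m+dn))$. ∎

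## Appendix D. Proofs of Propositions 3 and 4

**A common construction.** Give each subsystem $j$ a scalar input $u_j$ and a scalar source state $s_j$ that equals its own disturbance. An output *row* at subsystem $i$ is a sum of at most $N_b$ terms $\alpha s_j+\alpha'u_j$, with $j\in\mathcal N_i$.

To realize a row in the form (1), store each term for one step in its own buffer state at $j$. Let a state at $i$ add these buffers in the next step, and make that state a component of $y^{[i]}$. Add local buffers with zero coefficients so that the row has exactly $N_b$ buffers when all ports of $i$ are linked. Every state receives its own disturbance.

Under the feedback $u_j=k_js_j$, the rows form a vector $T(k)s$. Each row of $y_{t+2}$ equals the corresponding row of $T(k)s_t$ plus at most $N_b+1$ disturbances that enter no other output. The squared gain to $y$ is thus at most

$$\|T(k)\|_2^2+N_b+1.\tag{D.1}$$

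The gain to $\operatorname{col}(x,u)$ is uniformly bounded if all $|k_j|\le1$.

Conversely, consider any LTI distributed controller, and let $k_j$ be its feedthrough from $s_j$ to $u_j$. Disturb only the sources at time $0$, the buffers at time $1$, and the output states at time $2$, and observe $y_2$. The squared gain is then at least

$$\|T'(k)\|_2^2+N_b+1,\tag{D.2}$$

where $T'$ consists of any nonempty set of rows located at subsystems with no open port.

**Proof of Proposition 3.** Take two head modules with only a right port, a middle module with left and right ports, and a tail module with only a left port. Right ports are compatible with left ports. In the two heads, use $+s_j$ and $-s_j$, respectively, in place of $u_j$, so that $k_j=\pm1$ there.

Subsystem $j$ has the rows

$$s_j+s_{j-1},\qquad u_j-u_{j-1},$$

where $j-1$ is its left neighbor and terms of a missing neighbor are omitted. The tail has the additional row $\sqrt2\,s_j$. Here $N_b=2$.

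Each connected network is a path or a cycle with at most one head. Choose all $k_j$ equal to the sign of that head, or to $1$ if there is none. The two rows at $j$ then have squared norm $2s_j^2+2s_{j-1}^2$. Including the tail row, we obtain $\|T(k)\|_2^2\le4$. By (D.1), Assumption 1 holds with $\gamma^2=7$.

Now build a path with the positive head at position $0$ and a tail at position $N=r+1$. Then replace the head by the negative one. The tail is at distance $r$ from the affected set, so $k_N$ does not change. In one of the two networks, $|k_N-k_0|\ge1$. There,

$$
\|T(k)\mathbf 1\|^2=4(N+1)+\sum_{j=1}^N(k_j-k_{j-1})^2\ge4(N+1)+\frac1N .
$$

Hence $\|T(k)\|_2^2\ge4+1/(N(N+1))$. No port is open, so (D.2) gives the claim. ∎

**Proof of Proposition 4.** Take a hub with $d$ ports and a connector with two ports. Hub ports are compatible with connector ports. A connector contributes $\sqrt{d+1}\,u_j$ through its first port and $\sqrt{d+1}\,(s_j-u_j)$ through its second. Each hub has one row, the sum of the contributions it receives. Here $N_b=d$.

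Root a tree at a hub; a lone connector has no output. Choose $k_j\in\{0,1\}$ so that each connector contributes only through the port facing away from the root. Each row and each column of $T(k)$ then has at most one nonzero entry. By (D.1), the squared gain is at most $2(d+1)$.

Next, take the Cayley tree of the free group on $d/2$ generators, with hubs at its vertices and connectors on its edges. On an edge of generator $p$, join port $p$ of the initial hub to the first connector port, and the second connector port to port $p+d/2$ of the terminal hub. Truncate this tree so far from the identity that the connectors adjacent to the identity keep their $r$-views.

The two adjacent connectors of generator $p$ have equal $r$-views, by translation invariance. A design of radius $r$ therefore gives them the same feedthrough $k_p$. The row at the identity has squared norm

$$(d+1)\sum_{p=1}^{d/2}\big(k_p^2+(1-k_p)^2\big)\ge\frac{d(d+1)}4 .$$

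By (D.2), the squared gain is at least $(d+1)(d+4)/4$, which is the stated bound. ∎
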